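\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\piTH}{\pi_{\mathrm{TH}}}

\begin{document}

\title{Online Scheduling for Timely Information Downloads: A Short Competitive Analysis for Large Downloading Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile device pays its \textit{age of information} in every slot and a constant $c$ for every download. It can download only in the ON slots of a pattern that is fixed in advance but revealed online. Tseng and Hsu proposed a randomized algorithm with an asymptotic competitive ratio of $e/(e-1)\approx1.582$; their primal-dual proof lets $c\to\infty$ with the running time fixed. We give an elementary proof of a stronger guarantee for a simpler algorithm, which tosses independent coins to cap its \textit{expected} age in ON slots. For every $c\ge380$, its expected cost is at most $14/9\approx1.556$ times the offline optimum, for all patterns and all running times. We also give a short proof of the fixed-running-time theorem for the original algorithm, and show that the ratio of that algorithm is $\Omega(c^{1/4})$ when the running time is unrestricted.
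\end{abstract}

\section{Introduction}
Navigation and similar mobile services are useful only while their data are recent. The \textit{age of information} \cite{kaul} measures how stale the data are. A device can lower the age by downloading, but downloads consume energy, and a moving device does not know when it will next reach an access point (AP).

Tseng and Hsu \cite{tseng} modeled this tradeoff as an online problem with a downloading cost $c$, an arbitrary ON/OFF channel, and an unknown running time $T$. Their main result \cite[Theorem~8]{tseng} is a randomized algorithm whose expected competitive ratio tends to $e/(e-1)$ as $c\to\infty$.

This result has two readings. In the \textit{uniform} reading, which matches the definition of competitiveness in \cite{tseng}, the worst case over all running times is taken before $c$ grows. In the \textit{fixed-time} reading, $T$ stays fixed while $c$ grows. The proof in \cite{tseng} gives only the second, because its ratio contains the term $T(T+1)/(2c)$. In this paper, we treat both readings by short, direct arguments.

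\subsection{Contributions}
Our main contribution is a proof of the uniform guarantee with a better constant: Alg.~\ref{alg:cap} is $14/9$-competitive for every $c\ge380$ (Theorem~\ref{thm:main}). The idea is to control one number, the expected age. The cost between consecutive ON slots is then bounded by an explicit function of their distance, and convexity leaves two quadratic inequalities to check. No virtual queue, linear program, multiplicative update, or rounding is needed.

For the algorithm of \cite{tseng} itself, we prove the fixed-time theorem by a single count (Theorem~\ref{thm:original}). We also show that the uniform reading is false for that algorithm (Proposition~\ref{prop:lower}), so any proof of the uniform guarantee has to change the algorithm.

Like the main theorem of \cite{tseng}, our results concern a linear age cost and a constant downloading cost.

\subsection{Related works}
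The problem is related to TCP acknowledgment, for which Karlin, Kenyon, and Randall \cite{karlin} obtained the ratio $e/(e-1)$. The proof in \cite{tseng} adapts the primal-dual treatment of that problem \cite{buchbinder}. Liu et al.\ \cite{liu} pointed out that this proof depends on a restrictive asymptotic setting, and gave a deterministic $3$-competitive algorithm, also by primal-dual techniques.

The closest later work is by Hsu and Tseng \cite{hsu}, who allow adversarial age increments and update costs. Their analysis dispenses with the dual program. It retains the virtual queue, the multiplicative updates, an induction on their growth, and correlated rounding. These are developed for an always-available channel and then extended to intermittent ones. Our main proof needs none of them, but it does not cover their more general model.

We borrow two ideas for that proof. Cutting time at the downloads of an optimal schedule is standard, and is used in \cite{hsu}. Independent coins were used for the age-energy tradeoff by Saurav and Vaze \cite{saurav}, with a constant bias and stochastic arrivals. In addition, the charge of $1+1/\theta$ per update in Section~\ref{sec:original} and the count in the Appendix come from \cite{buchbinder,tseng,hsu}; we prove both in full.

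\section{System overview}
This section recalls the model of \cite{tseng}.

\subsection{Network model}
The application runs in slots $t=1,\dots,T$. Slot $t$ is ON, written $s(t)=1$, if the device can reach an AP, and is OFF, written $s(t)=0$, otherwise. The \textit{connectivity pattern} $\bs=(s(1),\dots,s(T))$, including its length, is arbitrary but does not depend on the random choices of the device.

A scheduling algorithm sets $d(t)=1$ to download in slot $t$ and $d(t)=0$ to idle. It must idle in OFF slots. An \textit{online} algorithm chooses $d(t)$ without knowing $T$ or the states after slot $t$.

\subsection{Age model}
The age at the end of slot $t$ is given by $a(0)=0$ and\footnote{The displayed recursion in \cite{tseng} is shifted by one slot. We follow its verbal definition and its integer program, as does \cite{liu}.}
\begin{align}
a(t)=\bigl(1-d(t)\bigr)\bigl(a(t-1)+1\bigr). \label{eq:age}
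\end{align}

\subsection{Problem formulation}
The total cost of an algorithm $\pi$ is
\begin{align*}
J(\bs,\pi)=\sum_{t=1}^T\bigl(c\,d(t)+a(t)\bigr).
\end{align*}
Let $OPT(\bs)$ be the least total cost of a schedule that knows $\bs$.

\begin{define}\label{def:competitive}
A randomized online algorithm $\pi$ is \textbf{$\boldsymbol{\gamma}$-competitive} if $\E[J(\bs,\pi)]\le\gamma\cdot OPT(\bs)$ for every pattern $\bs$ of every length $T$.
\end{define}

\section{Online scheduling algorithm design}
We state the algorithm in Section~\ref{sec:alg} and give its complete analysis in Section~\ref{sec:analysis}.

\subsection{Randomized online scheduling algorithm}\label{sec:alg}
Alg.~\ref{alg:cap} keeps a counter $\mu$ that tracks its expected age. When the counter exceeds a cap $m\approx\sqrt c$ in an ON slot, the device downloads with exactly the probability that returns the expected age to $m$. Line~\ref{line:cap} is executed \textit{whatever the outcome of the coin}, so the counter depends on the pattern alone.

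\begin{algorithm}[t]
\SetAlgoLined
$m\leftarrow$ the positive root of $m(m+1)=c$\;
$\mu\leftarrow0$\;
\For{each new slot $t$}{
  $\mu\leftarrow\mu+1$\;
  \eIf{$s(t)=1$ and $\mu>m$}{
    Download with probability $1-m/\mu$, using a fresh coin\;
    $\mu\leftarrow m$\;\label{line:cap}
  }{
    Idle\;
  }
}
\caption{Capping the expected age.}
\label{alg:cap}
\end{algorithm}

\subsection{Analysis of Alg.~\ref{alg:cap}}\label{sec:analysis}
Assume $c\ge380$, that is, $m\ge19$. Fix a pattern, declare slots $0$ and $T+1$ to be ON, and let the algorithm run through slot $T+1$. This changes none of its earlier decisions. Write $\mu(t)$ for the counter at the end of slot $t$.

\begin{lemma}\label{lem:age}
We have $\E[a(t)]=\mu(t)$ in every slot, and $\mu(t)\le m$ in every ON slot.
\end{lemma}
\begin{proof}
Both quantities start at zero and increase by one in each slot. A coin is independent of the current age, so by Eq.~(\ref{eq:age}) it multiplies the expected age by $m/\mu$. Line~\ref{line:cap} does the same to the counter, and also enforces the cap.
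\end{proof}

For ON slots $r<r'$, define
\begin{align*}
C(r,r')=\sum_{t=r}^{r'-1}\E\bigl[a(t)+c\,d(t+1)\bigr].
\end{align*}
This quantity is additive over adjacent intervals, and the expected total cost is at most $C(0,T+1)$. We compare it with
\begin{align*}
A(x)=0+1+\dots+(x-1)=x(x-1)/2,
\end{align*}
the age cost between two consecutive downloads $x$ slots apart.

\begin{lemma}\label{lem:block}
If slots $r<r+x$ are ON, then
\begin{align*}
C(r,r+x)\le\tfrac{14}{9}\bigl(c+A(x)\bigr).
\end{align*}
\end{lemma}
\begin{proof}
Let $t$ and $t+g$ be consecutive ON slots. By Lemma~\ref{lem:age}, the expected age in slot $t+j$ is at most $m+j$, and the downloading probability in slot $t+g$ is at most $g/(m+g)$. Hence
\begin{align*}
C(t,t+g)\le g\,\varphi(g),\quad
\varphi(g)=m+\frac{g-1}{2}+\frac{c}{m+g}.
\end{align*}
The gaps $g$ between slots $r$ and $r+x$ lie in $[1,x]$ and sum to $x$. Since $\varphi$ is convex,
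\begin{align*}
C(r,r+x)\le\max\{x\varphi(1),\,x\varphi(x)\}.
\end{align*}
We bound both terms by the AM--GM inequality, using $m\le\sqrt c-\frac38$, which follows from $(m+\frac38)^2\le m^2+m$.

First, $2\sqrt c\,x\le\frac43c+\frac34x^2$ gives
\begin{align*}
x\varphi(1)=2mx\le2\sqrt c\,x-\tfrac34x\le\tfrac43c+\tfrac32A(x),
\end{align*}
and both coefficients are below $14/9$.

Second, $(x-2m)^2\ge0$ gives $\frac{x}{m+x}\le\frac{4m+x}{9m}$, while $\sqrt c\,x\le c+\frac14x^2$ gives
\begin{align*}
\bigl(m+\tfrac1{10}\bigr)x\le\sqrt c\,x-\tfrac14x\le c+\tfrac12A(x).
\end{align*}
Since $c/m=m+1$, these two facts yield
\begin{align*}
x\varphi(x)&=A(x)+mx+\frac{cx}{m+x}\\
&\le A(x)+\tfrac49c+\tfrac{10}{9}\bigl(m+\tfrac1{10}\bigr)x\\
&\le\tfrac{14}{9}\bigl(c+A(x)\bigr).\qedhere
\end{align*}
\end{proof}

An offline schedule starts at age zero without paying $c$, so the initial interval needs a bound without that term.

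\begin{lemma}\label{lem:first}
If slot $x\ge1$ is ON, then $C(0,x)\le\frac{14}{9}A(x)$.
\end{lemma}
\begin{proof}
The ages contribute at most $A(x)$, because $a(t)\le t$. If $x\le m$, there is no download. Otherwise $\mu(x)=m$, so Line~\ref{line:cap} has lowered the counter by $x-m$ in total. A decrease of $\delta$ comes with a downloading probability of $\delta/(m+\delta)\le\delta/m$. The downloads therefore contribute at most
\begin{align*}
(m+1)(x-m)\le\frac{m+1}{4m}\,x^2\le\frac{m+1}{2(m-1)}\,A(x),
\end{align*}
where we used $4m(x-m)\le x^2$ and $x/m\le(x-1)/(m-1)$. The last coefficient is at most $5/9$ for $m\ge19$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $c\ge380$, Alg.~\ref{alg:cap} is $14/9$-competitive. In particular, it is $e/(e-1)$-competitive for these $c$.
\end{theorem}
\begin{proof}
Let an optimal schedule download in slots $r_1<\dots<r_k$, where $k\ge0$. Put $r_0=0$, $r_{k+1}=T+1$, and $x_j=r_{j+1}-r_j$. Then
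\begin{align*}
OPT(\bs)=A(x_0)+\sum_{j=1}^k\bigl(c+A(x_j)\bigr).
\end{align*}
Every $r_j$ is ON. Applying Lemma~\ref{lem:first} to $j=0$ and Lemma~\ref{lem:block} to each $j\ge1$ gives
\begin{align*}
C(0,T+1)=\sum_{j=0}^kC(r_j,r_{j+1})\le\tfrac{14}{9}\,OPT(\bs).
\end{align*}
Finally, $14/9<1.56<e/(e-1)$.
\end{proof}

\begin{remark}
Only the last sentence of the proof of Lemma~\ref{lem:first} needs $m\ge19$; the rest holds for $m>1$. For $2<c<380$, the same proof gives the ratio $\frac32+\frac1{m-1}$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} shows that $e/(e-1)$ is not asymptotically optimal in this model, contrary to \cite[Remark~10]{tseng}. The lower bound for TCP acknowledgment lets the adversary choose the arrivals, whereas here the age grows by exactly one per slot. There is no conflict with the optimality result of \cite{hsu}, whose adversary also chooses the age increments.
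\end{remark}

\section{The original scheduling algorithm}\label{sec:original}
We now turn to \cite[Alg.~2]{tseng}, denoted by $\piTH$. We prove the fixed-time theorem in Section~\ref{sec:fixed} and show in Section~\ref{sec:unrestricted} that it cannot be made uniform.

Let $c\ge1$ and $\theta=(1+1/c)^{\lfloor c\rfloor}-1$, so that $\theta\to e-1$ as $c\to\infty$. The algorithm keeps weights $q(t)$, initially zero. In an ON slot $t$, it visits the pairs $(i,t)$ for $i=1,\dots,t$. At each visit, let $S$ be the current value of $q(i)+\dots+q(t)$. If $S<1$, we call the pair \textit{active}, and the algorithm sets
\begin{align}
q(t)\leftarrow q(t)+(S+1/\theta)/c. \label{eq:update}
\end{align}
After these visits, let $Q(t)=\sum_{\tau\le t}\min\{q(\tau),1\}$. The device downloads if $[Q(t-1),Q(t))$ meets $u+\mathbb{Z}$, where $u$ is drawn once, uniformly from $[0,1)$. Its expected number of downloads is therefore $Q(T)\le\sum_tq(t)$.

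\subsection{Fixed running time}\label{sec:fixed}
Let $N=T(T+1)/2$ be the number of pairs $(i,t)$ with $1\le i\le t\le T$. Once $c\ge N$, never downloading is optimal and $OPT(\bs)=N$, so no dual solution is needed.

\begin{theorem}\label{thm:original}
If $c\ge N$, then for every pattern $\bs$ of length $T$,
\begin{align*}
\E[J(\bs,\piTH)]\le(1+1/\theta)\,OPT(\bs).
\end{align*}
For fixed $T$, the largest ratio $\E[J(\bs,\piTH)]/OPT(\bs)$ over these patterns tends to $e/(e-1)$ as $c\to\infty$.
\end{theorem}
\begin{proof}
The age cost is the number of pairs $(i,t)$ with no download in slots $i,\dots,t$. An active pair has $Q(t)-Q(i-1)\ge S$, since the weights making up $S$ are below one and never decrease. It thus contributes at most $1-S$ to the expected age cost, and by Eq.~(\ref{eq:update}) it adds $S+1/\theta$ to $c\sum_tq(t)$. Any other pair contributes at most one to the age cost and adds no weight. If $K$ pairs are active, it follows for every $c\ge1$ that
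\begin{align}
\E[J(\bs,\piTH)]\le N+K/\theta. \label{eq:count}
\end{align}
For $c\ge N$ we have $K\le N=OPT(\bs)$, which proves the inequality. Moreover, $1+1/\theta\to e/(e-1)$.

To see that this limit is attained, fix $T$ and let every slot be ON. By Eq.~(\ref{eq:update}), the total weight is $O(1/c)$. For large $c$, all pairs are therefore active and the expected downloading cost is at least $N/\theta$. The age cost equals $N$ with probability $1-O(1/c)$.
\end{proof}

\begin{remark}
The limit does not involve the case $c<N$. For completeness, the Appendix derives the ratio $N/c+1/\theta$ in that case. Together with Theorem~\ref{thm:original}, this implies the explicit ratio $1+1/\theta+N/c$ of \cite[Appendix~C]{tseng} for all $c\ge1$ and all $T$.
\end{remark}

\subsection{Unrestricted running time}\label{sec:unrestricted}
The weights of $\piTH$ do not grow in OFF slots, so it waits too long when ON slots are rare.

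\begin{proposition}\label{prop:lower}
Under Definition~\ref{def:competitive}, the competitive ratio of $\piTH$ is at least $(1-o(1))\,c^{1/4}/12$ as $c\to\infty$.
\end{proposition}
\begin{proof}
Let $L=\lfloor\sqrt c\rfloor$ and $k=\lfloor c^{1/4}/2\rfloor$, with $c$ large enough that $k\ge1$ and $\theta\ge1$. Take $T=kL$, and let the ON slots be the multiples of $L$.

The algorithm visits $Lk(k+1)/2\le Lk^2\le c/4$ pairs, each adding weight at most $2/c$. So with probability at least $1/2$ it never downloads, and its expected cost is at least $(kL)^2/4$. Downloading in every ON slot costs $k(c+A(L))\le3kc/2$. The ratio is thus at least $kL^2/(6c)=(1-o(1))\,c^{1/4}/12$.
\end{proof}

\section{Conclusion}
For a linear age cost and a constant downloading cost $c\ge380$, capping the expected age gives a $14/9$-competitive algorithm, with an analysis that uses only convexity and quadratic inequalities. This gives the guarantee sought in \cite{tseng} for all running times. The original algorithm attains $e/(e-1)$ in the limit for each fixed running time, but not uniformly. We have not determined the optimal randomized ratio in this model.

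\appendix[The original algorithm when $c<N$]
Let $1\le c<N$. Every schedule either downloads or pays $N$, so $OPT(\bs)\ge c$ and $N\le(N/c)\,OPT(\bs)$. By Eq.~(\ref{eq:count}), the ratio $N/c+1/\theta$ follows once we show $K\le OPT(\bs)$.

Fix an optimal schedule. Its age cost is the number of pairs $(i,t)$ for which it has no download in slots $i,\dots,t$. It therefore suffices to show, for each of its downloading slots $r$, that at most $c$ active pairs satisfy $i\le r\le t$.

Let $R$ be the current value of $\sum_{\tau\ge r}q(\tau)$, which starts at zero and never decreases. When such a pair is visited, $R\le S<1$, so Eq.~(\ref{eq:update}) multiplies $R+1/\theta$ by at least $1+1/c$. After $\lfloor c\rfloor$ such visits, $R+1/\theta\ge(1+\theta)/\theta$. Then $R\ge1$, and no further such pair is active.

\end{document}
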